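\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Pf}{Pf}

\begin{document}

\title{The Schwarz lemma and sub-Poissonian estimates for determinantal point processes governed by~entire functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a determinantal point process on the line whose kernel on a compact interval $I$ is, up to a bounded weight, an entire function of order at most $\sigma$ and finite type, uniformly in the second variable. One application of the Schwarz lemma gives Bufetov's bound $\exp(Bn^2-\frac1{2\sigma}n^2\log n)$ for the probability of finding at least $n$ particles in $I$. The same application gives the sub-Poissonian estimate $\E\exp(\lambda\#_I^2)\le\exp(c(e^{4\sigma\lambda}-1))$, $\lambda\ge0$, for the number of particles $\#_I$. Bufetov states the latter with $\sigma$ in place of $4\sigma$. We show that this version is false and that $4\sigma$ is optimal.
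\end{abstract}

\section{Introduction and the formulation of the main result}

Let $\Pi$ be the Hermitian kernel of a locally trace class orthogonal projection in $L_2(\mathbb R)$, and let $\Prob_\Pi$ be the determinantal point process with this kernel. Write $\#_I$ for the number of particles in a bounded Borel set $I$. By the definition of the correlation functions,
\begin{equation}\label{eq:def}
\Prob_\Pi(\#_I\ge n)\le \E_{\Prob_\Pi}\binom{\#_I}{n}
=\frac1{n!}\int_{I^n}\det\bigl(\Pi(x_i,x_j)\bigr)_{i,j=1}^n\,dx_1\cdots dx_n .
\end{equation}

Tails of the form $\exp(-\mathrm{const}\cdot n^2\log n)$ were found by Krishnapur \cite{Kr} for the Ginibre ensemble and by Holcomb and Valk\'o \cite{HV} for the $\mathrm{Sine}_\beta$ processes. Bufetov \cite{Bu} obtained an upper bound of this form for general entire kernels of finite order and deduced that $\#_I^2$ is sub-Poissonian. His proof has three stages: the determinant in \eqref{eq:def} is rewritten through divided differences, these are bounded through the derivatives of the kernel, and a Laplace integral is estimated near its maximum.

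The purpose of this note is to replace all three stages by a single inequality with a free parameter. The tool is Laurent's bound for interpolation determinants, which comes from transcendental number theory \cite{La}, \cite[Chapter~2]{Wa}. Its short proof is included.

Our hypothesis on the kernel and on a Borel set $I\subset\mathbb R$ is that of \cite{Bu}.

\begin{assumption}\label{asm}
There are constants $A,M,\sigma>0$, a bounded positive continuous function $\rho$ on $I$, and a function $\tilde\Pi$ on $\mathbb C^2$ that is entire in the first variable, Hermitian, and real on $\mathbb R^2$, such that
\begin{align*}
\Pi(x,y)&=\rho(x)\rho(y)\tilde\Pi(x,y), && x,y\in I,\\
|\tilde\Pi(p,z)|&\le Ae^{M|z-p|^\sigma}, && p\in I,\ z\in\mathbb C .
\end{align*}
\end{assumption}

\begin{theorem}\label{thm}
Let $I$ be a compact interval of length $\ell$, or a Borel subset of such an interval, and let Assumption~\ref{asm} hold. There are $B,c>0$, depending only on $A$, $M$, $\sigma$, $\ell$ and an upper bound for $\rho$, such that for all integers $n\ge1$ and all $\lambda\ge0$
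\begin{align}
\Prob_\Pi(\#_I\ge n)&\le\exp\Bigl(Bn^2-\frac1{2\sigma}n^2\log n\Bigr),\label{eq:tail}\\
\E_{\Prob_\Pi}\exp(\lambda\#_I^2)&\le\exp\bigl(c(e^{4\sigma\lambda}-1)\bigr).\label{eq:mom}
\end{align}
\end{theorem}

Inequality \eqref{eq:tail} is exactly the first assertion of \cite[Theorem~1]{Bu}. The second assertion there is \eqref{eq:mom} with $e^{\sigma\lambda}$ in place of $e^{4\sigma\lambda}$, and \emph{in that form it is false}, already for the sine-process (Section~\ref{sec:sine}). The discrepancy arises in \cite[Section~4]{Bu}: the substitution $t=n^2$ turns $\frac1{2\sigma}n^2\log n$ into $\frac1{4\sigma}t\log t$, whereas $\frac1\sigma t\log t$ is used. Once this is corrected, the argument of \cite{Bu} also leads to \eqref{eq:mom}. The next proposition shows that no better exponent is possible.

\begin{proposition}\label{prop:sharp}
For every $\sigma>0$ there is a projection kernel $\Pi$ satisfying Assumption~\ref{asm} on $I=[-1,1]$ for which
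\[
\Prob_\Pi(\#_I\ge n)\ge\exp\Bigl(-\frac1{2\sigma}n^2\log n\Bigr),\qquad n\ge1.
\]
For this kernel, \eqref{eq:mom} fails for every $c$ if $4\sigma$ is replaced by a smaller number.
\end{proposition}

The idea of the proof of Theorem~\ref{thm} is to multiply the first argument of the kernel by a complex number $t$. As $t\to0$ all rows of the matrix merge, and the determinant acquires a zero of order at least $n(n-1)/2$. A function with a zero of such high order is much smaller at $t=1$ than on a large circle $|t|=R$. The two inequalities of the theorem correspond to two choices of $R$.

The estimate for additive functionals over pairs of particles, \cite[Corollary~1]{Bu}, survives the correction with its original exponent. For a Borel function $q\colon\mathbb R^2\to\mathbb C$ and a configuration $X$, put
\[
\mathbf S_q(X)=\sum_{x,y\in X}q(x,y),\qquad
q_{kl}=\sup_{|x-k|\le1,\,|y-l|\le1}|q(x,y)|,\qquad
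\|q\|=\sum_{k,l\in\mathbb Z}q_{kl}.
\]

\begin{corollary}\label{cor}
Let Assumption~\ref{asm} hold on an open set $U\subset\mathbb R$, let $q$ vanish outside $U\times U$, and let $\|q\|<\infty$. There is $c>0$, depending only on $A$, $M$, $\sigma$ and $\sup_U\rho$, such that for all $\lambda\ge0$
\[
\E_{\Prob_\Pi}\exp(\lambda|\mathbf S_q|)\le\exp\bigl(c(e^{\sigma\lambda\|q\|}-1)\bigr).
\]
\end{corollary}

\begin{proof}
We may assume $\|q\|>0$. Put $N_k=\#_{U\cap[k-1,k+1]}$. Every real number lies in at least two of the intervals $[k-1,k+1]$, so
\[
\sum_{x,y\in X}|q(x,y)|\le\frac14\sum_{k,l}q_{kl}N_kN_l\le\frac{\|q\|}4\sum_kw_kN_k^2,
\qquad w_k=\sum_l\frac{q_{kl}+q_{lk}}{2\|q\|}.
\]
The weights $w_k$ add up to $1$. By convexity of the exponential, for any point process,
\begin{equation}\label{eq:jensen}
\E\exp(\lambda|\mathbf S_q|)\le\sup_k\E\exp\bigl(\tfrac14\lambda\|q\|N_k^2\bigr).
\end{equation}
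Now apply \eqref{eq:mom} with $\ell=2$.
\end{proof}

Theorem~\ref{thm} is proved in Sections~\ref{sec:begin} and~\ref{sec:end}, using nothing beyond \eqref{eq:def} and the maximum principle. The remaining sections are not needed for it. Section~\ref{sec:sharp} proves Proposition~\ref{prop:sharp}, and Section~\ref{sec:sine} treats the sine-process and its symplectic analogue.

\section{Beginning of the proof of Theorem~\ref{thm}: the Schwarz lemma and estimates for determinants}\label{sec:begin}

\begin{proposition}\label{prop:key}
Under the hypotheses of Theorem~\ref{thm}, put $B=A\ell\sup_I\rho^2+M\ell^\sigma+\frac1{2\sigma}$. Then
\begin{equation}\label{eq:key}
\Prob_\Pi(\#_I\ge n)\le R^{-n^2/2}\exp(BnR^\sigma)\qquad\text{for all }n\ge1,\ R\ge1.
\end{equation}
\end{proposition}

\begin{proof}
After a translation, $I\subset[-\ell/2,\ell/2]$. Fix $x_1,\dots,x_n\in I$ and consider the entire function
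\[
F(t)=\det\bigl(\tilde\Pi(tx_i,x_j)\bigr)_{i,j=1}^n .
\]
The $i$-th row of the matrix is $v(tx_i)$, where $v(z)=(\tilde\Pi(z,x_j))_{j=1}^n=\sum_{k\ge0}v_kz^k$ with $v_k\in\mathbb C^n$. By multilinearity,
\begin{equation}\label{eq:expand}
F(t)=\sum_{k_1,\dots,k_n\ge0}t^{k_1+\dots+k_n}\,x_1^{k_1}\cdots x_n^{k_n}\det(v_{k_1},\dots,v_{k_n}).
\end{equation}
Only terms with distinct $k_i$ survive, and for these $k_1+\dots+k_n\ge n(n-1)/2$. Hence $F(t)/t^{n(n-1)/2}$ is entire. On the circle $|t|=R$ we have $|tx_i-x_j|\le\ell R$, so every entry of the matrix has modulus at most $Ae^{M\ell^\sigma R^\sigma}$. The maximum principle gives
\begin{equation}\label{eq:schwarz}
|F(1)|\le R^{-n(n-1)/2}\,n!\,\bigl(Ae^{M\ell^\sigma R^\sigma}\bigr)^n .
\end{equation}
The integrand in \eqref{eq:def} equals $F(1)\prod_i\rho(x_i)^2$. Therefore, with $a=A\ell\sup_I\rho^2$,
\[
\Prob_\Pi(\#_I\ge n)\le R^{-n^2/2}\bigl(aR^{1/2}e^{M\ell^\sigma R^\sigma}\bigr)^n .
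\]
Since $a\le e^{aR^\sigma}$ and $R^{1/2}\le e^{R^\sigma/(2\sigma)}$, this gives \eqref{eq:key}.
\end{proof}

\section{Conclusion of the proof of Theorem~\ref{thm}}\label{sec:end}

The choice $R=n^{1/\sigma}$ in \eqref{eq:key} is exactly \eqref{eq:tail}.

For \eqref{eq:mom}, choose $R=e^{2\lambda+4}$. Since $BnR^\sigma\le n^2+B^2R^{2\sigma}/4$, we get
\[
e^{\lambda n^2}\,\Prob_\Pi(\#_I\ge n)\le\exp(BnR^\sigma-2n^2)\le e^{-n^2}\exp(De^{4\sigma\lambda}),
\qquad D=B^2e^{8\sigma}/4.
\]
Use $e^u\le1+ue^u$ and $\sum_{n\ge1}n^2e^{-n^2}<1$, and write $s=e^{4\sigma\lambda}-1$:
\[
\E_{\Prob_\Pi}e^{\lambda\#_I^2}
\le1+\lambda\sum_{n\ge1}n^2e^{\lambda n^2}\Prob_\Pi(\#_I=n)
\le1+\lambda e^{D}e^{Ds}
\le\exp(\lambda e^D+Ds).
\]
As $\lambda\le s/(4\sigma)$, this is \eqref{eq:mom} with $c=D+e^D/(4\sigma)$. \qed

\begin{remark*}
This section used only \eqref{eq:key}, so the proof also covers Pfaffian processes. Suppose that the correlation functions on $I$ are $\Pf(\mathbf K(x_i,x_j))$, and that for $p\in I$ the four entries of $\mathbf K(z,p)$ are entire in $z$ and bounded by $Ae^{M|z-p|^\sigma}$. The matrix $(\mathbf K(tx_i,x_j))$ has two families of $n$ rows of the kind expanded in \eqref{eq:expand}. Its determinant therefore vanishes at $t=0$ to order at least $n(n-1)$. Since $\Pf^2=\det$ and $(2n)!\le4^n(n!)^2$, the Pfaffian obeys the bound \eqref{eq:schwarz} with $2A$ in place of $A$. Thus \eqref{eq:key}, \eqref{eq:tail} and \eqref{eq:mom} hold for such processes.
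\end{remark*}

\section{The case of a Legendre kernel: sharpness}\label{sec:sharp}

First, a lower bound for the tail limits the exponent in \eqref{eq:mom}. Suppose that
\[
\Prob(\#_I\ge n)\ge\exp\Bigl(-Cn^2-\frac1{2\sigma}n^2\log n\Bigr)
\]
for all large $n$. At the points $\lambda_n=C+1+\frac1{2\sigma}\log n\to\infty$ we then have
\begin{equation}\label{eq:lower}
\log\E e^{\lambda_n\#_I^2}\ge\lambda_nn^2+\log\Prob(\#_I\ge n)\ge n^2=e^{4\sigma(\lambda_n-C-1)} .
\end{equation}
So $4\sigma$ cannot be lowered in \eqref{eq:mom}, whatever the value of $c$.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\varphi_k$, $k\ge0$, be the orthonormal Legendre polynomials on $I=[-1,1]$, and let $p_k=(k!)^{-1/\sigma}$. We use the standard dilation of a positive contraction to a projection. The functions
\[
\psi_k=\sqrt{p_k}\,\varphi_k\mathbf 1_I+\sqrt{1-p_k}\,\mathbf 1_{(k+1,k+2]}
\]
are orthonormal in $L_2(\mathbb R)$, so $\Pi(x,y)=\sum_k\psi_k(x)\psi_k(y)$ is a projection kernel. It is locally trace class because $\sum p_k<\infty$. On $I\times I$ it coincides with
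\[
\tilde\Pi(z,w)=\sum_{k\ge0}p_k\,\varphi_k(z)\overline{\varphi_k(w)} .
\]

The zeros of $\varphi_k$ lie in $I$, and its leading coefficient is $\sqrt{k+1/2}\;2^{-k}\binom{2k}k\le4^k$. Hence $|\varphi_k(z)|\le4^k(1+|z|)^k$, and the series converges locally uniformly on $\mathbb C^2$. For $p\in I$ and $r=64(1+|z|)$ we obtain
\[
|\tilde\Pi(p,z)|\le\sum_{k\ge0}2^{-k}\Bigl(\frac{r^{\sigma k}}{k!}\Bigr)^{1/\sigma}\le2e^{r^\sigma/\sigma}.
\]
Since $r^\sigma\le128^\sigma(2^\sigma+|z-p|^\sigma)$, Assumption~\ref{asm} holds with $\rho=1$.

By \cite[Theorem~7]{HKPV}, the number of particles of a determinantal process with a Hermitian trace class kernel is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of the kernel. The restriction of $\Pi$ to $I$ has eigenvalues $p_k$. As $k!\le n^k$ for $k<n$,
\[
\Prob_\Pi(\#_I\ge n)\ge p_0\cdots p_{n-1}\ge n^{-n^2/(2\sigma)} .
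\]
The last assertion of the proposition follows from \eqref{eq:lower}.
\end{proof}

\section{The case of the sine-process}\label{sec:sine}

Put $S(z)=\sin(\pi z)/(\pi z)$, $G(z)=\int_0^zS(u)\,du$, and
\[
\mathbf K_2(z,w)=S(z-w),\qquad
\mathbf K_4(z,w)=\frac12\begin{pmatrix}-G(z-w)&S(z-w)\\-S(z-w)&S'(z-w)\end{pmatrix}.
\]
The sine-process $\Prob_2$ has correlation functions $r_n=\det(\mathbf K_2(x_i,x_j))$. The symplectic sine-process $\Prob_4$ has correlation functions $r_n=\Pf(\mathbf K_4(x_i,x_j))$. These kernels are of exponential type in both variables jointly, and dilating both variables improves Theorem~\ref{thm}.

\begin{proposition}\label{prop:sine}
Let $\beta\in\{2,4\}$ and let $I$ be a compact interval. There are $B,c>0$, depending only on the length of $I$, such that for $n\ge1$ and $\lambda\ge0$
\[
\Prob_\beta(\#_I\ge n)\le\exp\Bigl(Bn^2-\frac\beta2n^2\log n\Bigr),\qquad
\E_{\Prob_\beta}e^{\lambda\#_I^2}\le\exp\bigl(c(e^{4\lambda/\beta}-1)\bigr).
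\]
\end{proposition}

\begin{proof}
Centre $I$ at the origin, fix $x_1,\dots,x_n\in I$, and put
\[
F(t)=r_n(tx_1,\dots,tx_n),\qquad H(t,u)=\det\bigl(\mathbf K_\beta(tx_i,ux_j)\bigr)_{i,j=1}^n .
\]
For $\beta=2$, the expansion \eqref{eq:expand} in rows and then in columns shows that $(tu)^{n(n-1)/2}$ divides $H$. Here $F(t)=H(t,t)$.

For $\beta=4$, the second row of $\mathbf K_4$ is the $z$-derivative of the first. For fixed $u$, the rows of the matrix are therefore $v(tx_i)$ and $v'(tx_i)$, $i=1,\dots,n$, for a single entire function $v\colon\mathbb C\to\mathbb C^{2n}$. In the expansion, $2n$ distinct indices add up to at least $n(2n-1)$, and each of the $n$ derivatives removes one power of $t$. The second column of $\mathbf K_4$ is the $w$-derivative of the first, so the same count applies to $u$. Thus $(tu)^{2n(n-1)}$ divides $H$. Here $F(t)^2=H(t,t)$.

In both cases $F$ vanishes at $0$ to order at least $\beta n(n-1)/2$. For $|t|=R\ge1$, it is a sum of at most $2^nn!$ signed products of $n$ entries. Each entry is bounded by $e^{CR}$, where $C$ depends only on the length of $I$. The maximum principle and \eqref{eq:def}, with $r_n$ as the integrand, give
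\[
\Prob_\beta(\#_I\ge n)\le R^{-\beta n^2/2}e^{BnR}.
\]
Replacing $R$ by $R^{1/\beta}$ yields \eqref{eq:key} with $\sigma=1/\beta$, and Section~\ref{sec:end} applies.
\end{proof}

For $\beta=4$ this proves \cite[Theorem~2]{Bu} as stated there. The tail bounds in Proposition~\ref{prop:sine} are not new. By \cite[Theorem~1]{HV}, for every $\beta>0$ and every fixed interval $I$ of positive finite length, the $\mathrm{Sine}_\beta$ process satisfies
\begin{equation}\label{eq:HV}
\Prob(\#_I\ge n)=\exp\Bigl(-\frac\beta2n^2\log n+O(n^2)\Bigr),\qquad n\to\infty.
\end{equation}
Up to a change of scale, $\Prob_2$ is $\mathrm{Sine}_2$. By \eqref{eq:HV} and \eqref{eq:lower}, the exponent $2\lambda$ in Proposition~\ref{prop:sine} is optimal for $\Prob_2$. The sine-kernel satisfies Assumption~\ref{asm} with $\sigma=1$, because $|S(z)|\le e^{\pi|z|}$. It is therefore a counterexample to \eqref{eq:mom} with $\sigma$ in place of $4\sigma$.

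\section{Concluding remarks}

The proof of Corollary~\ref{cor} in \cite{Bu} appeals to negative association. For this reason the corresponding estimate is left open there for $\mathrm{Sine}_\beta$ with general $\beta$, and in particular for $\beta=4$. Inequality \eqref{eq:jensen} needs no such property. Together with Proposition~\ref{prop:sine} and stationarity, it gives
\[
\E\exp(\lambda|\mathbf S_q|)\le\exp\bigl(c(e^{\lambda\|q\|/\beta}-1)\bigr),\qquad\lambda\ge0,\quad\|q\|<\infty,
\]
for $\beta=2$ and $\beta=4$.

If one uses \eqref{eq:HV}, the same bound holds for every $\beta>0$, with $c$ depending on $\beta$. Indeed, \eqref{eq:HV} gives \eqref{eq:tail} with $\sigma=1/\beta$. In turn, \eqref{eq:tail} implies \eqref{eq:key} with $e^{2\sigma B}/(2\sigma)$ in place of $B$, by the inequality $\log y\le y$ at $y=e^{2\sigma B}R^\sigma/n$. Section~\ref{sec:end} and \eqref{eq:jensen} then apply.

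\end{document}
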